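# A short proof of the nonexistence of nonnegative unbiased estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jacob and Thiery proved that no algorithm can turn arbitrary unbiased estimators of $\lambda\in\mathbb R$ into a nonnegative unbiased estimator of $f(\lambda)$, unless $f$ is constant. We give a one-paragraph proof of this theorem in its full generality. Input sequences with mean $\mu$ can be coupled so that the outputs eventually equal the output on the constant sequence $\lambda$. Fatou's lemma then gives $f(\lambda)\le f(\mu)$. As a complement, we show that for inputs in a closed half-line or a compact interval, the same argument identifies exactly which strictly positive functions can be estimated.

## 1. Introduction

### 1.1. Exact inference and the sign constraint

Suppose that we wish to sample from a density whose values can be estimated but not computed. Pseudo-marginal algorithms [Beaumont (2003), Andrieu and Roberts (2009)] still target the correct distribution, provided that the estimates are unbiased and nonnegative. Often the quantity needed is $f(\lambda)$, while the available estimators are unbiased for $\lambda$. For instance, $f$ is the exponential when $\lambda$ is a log-likelihood, and the reciprocal when $\lambda$ is a normalizing constant. Random truncation can remove the bias caused by $f$ [McLeish (2011), Rhee and Glynn (2015)], but may return negative values.

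Jacob and Thiery (2015, Theorem 2.1) showed that this defect cannot be repaired when the distribution of the inputs is unrestricted. Our purpose is to give a simpler proof. Section 1.2 relates it to earlier arguments. Section 2 contains the definitions and the whole proof. Section 3, on which the proof does not depend, treats inputs with restricted support, and Section 4 concludes.

### 1.2. Earlier arguments

A rare and remote outlier can move a mean by any amount while seldom appearing in a sample. This observation goes back at least to Bahadur and Savage (1956); see Donoho (1988) for the related role of semicontinuity in one-sided inference. The idea of combining such outliers with the sign constraint is due to Jacob and Thiery, and we keep it. A similar use of nonnegativity, for sampled data vectors, appears in Cohen and Kaplan (2011, Lemma 2.1).

The proof of Jacob and Thiery is the only earlier one that we know. It couples a clean sequence with a copy contaminated at one rate $\varepsilon$. The two runs of the algorithm may then differ, and the work lies in bounding the effect of that difference. The authors:

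1. truncate at a horizon $n$, and match the two stopping times on the event that the clean run has stopped and no outlier has occurred by then;
2. use independence to extract a factor $(1-\varepsilon)^n$ from the truncated expectation;
3. control the truncation error by dominated convergence;
4. choose two tolerances, then $n$, then $\varepsilon$, to reach a contradiction.

We instead realize all contamination rates on one probability space, by the standard device of thresholding common uniform variables. The runs are then almost surely *identical* from some rate onward, so there is no error to bound and these four steps disappear. The only tool is Fatou's lemma: for random variables $Z_k$ with values in $[0,\infty]$,
$$
\mathbb E\Big(\liminf_{k\to\infty}Z_k\Big)\le\liminf_{k\to\infty}\mathbb E(Z_k).
$$
It replaces the dominated convergence theorem, which is usually deduced from it.

## 2. Nonexistence for real-valued inputs

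### 2.1. Algorithms and factories

We use the framework of Jacob and Thiery (2015), which extends the Bernoulli factories of Keane and O'Brien (1994). Write $\mathbb R^+=[0,\infty)$. For an interval $\mathcal X\subset\mathbb R$, let $\mathcal M_1(\mathcal X)$ be the set of distributions on $\mathcal X$ with a finite first moment, and let $m_1(\pi)$ be the mean of $\pi$.

**Definition 2.1.** An *$\mathcal X$-algorithm* $\mathcal A$ consists of measurable stopping rules $T_n:(0,1)\times\mathcal X^n\to\{0,1\}$ and output maps $\varphi_n:(0,1)\times\mathcal X^n\to\mathbb R^+$, for $n\ge1$. Given a seed $u\in(0,1)$ and a sequence $x=(x_n)_{n\ge1}$ in $\mathcal X$, it reads
$$
\tau=\inf\{n\ge1:T_n(u,x_1,\dots,x_n)=1\}
$$
terms and returns $\mathcal A(u,x)=\varphi_\tau(u,x_1,\dots,x_\tau)$. If $\tau=\infty$, we set $\mathcal A(u,x)=\infty$.

Changing unread terms does not change the output, since $T_1,\dots,T_\tau$ and $\varphi_\tau$ receive the same arguments as before.

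**Definition 2.2.** Let $f:\mathcal X\to\mathbb R^+$. An $\mathcal X$-algorithm $\mathcal A$ is an *$f$-factory* if, for every $\pi\in\mathcal M_1(\mathcal X)$,
$$
\mathbb E\big(\mathcal A(U,X)\big)=f\big(m_1(\pi)\big),\tag{2.1}
$$
where $X=(X_n)_{n\ge1}$ is i.i.d. with law $\pi$ and $U\sim\operatorname{Uniform}(0,1)$ is independent of $X$.

Since $f$ is finite, a factory almost surely reads only finitely many terms of any such input. Nothing is assumed about the regularity of $f$, the variance of the output or the expected running time.

### 2.2. Proof by Fatou's lemma

For $V$ uniform on $(0,1)$, the variables $k\,1_{\{V<1/k\}}$ all have mean one, yet they vanish for large $k$. This is the textbook example of strict inequality in Fatou's lemma. Adding a multiple of it to each input moves the input mean in either direction, whereas the lemma allows the output mean to move in only one.

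**Theorem 2.1** [Jacob and Thiery (2015)]. *If $f:\mathbb R\to\mathbb R^+$ admits an $f$-factory, then $f$ is constant.*

**Proof.** Let $\mathcal A$ be an $f$-factory and fix $\lambda,\mu\in\mathbb R$. Let $U,V_1,V_2,\dots$ be independent and uniform on $(0,1)$. For each integer $k\ge1$, the sequence $X^k$ defined by
$$
X^k_n=\lambda+(\mu-\lambda)\,k\,1_{\{V_n<1/k\}},\qquad n\ge1,\tag{2.2}
$$
is i.i.d. with mean $\mu$. The constant sequence $\bar\lambda=(\lambda,\lambda,\dots)$ is i.i.d. with mean $\lambda$, so the algorithm with seed $U$ almost surely reads only finitely many of its terms. Since $X^k_n=\lambda$ as soon as $k\ge1/V_n$, the sequence $X^k$ agrees with $\bar\lambda$ on those terms for all large $k$, and then $\mathcal A(U,X^k)=\mathcal A(U,\bar\lambda)$. The outputs are nonnegative, so Fatou's lemma gives
$$
f(\lambda)=\mathbb E\big(\mathcal A(U,\bar\lambda)\big)\le\liminf_{k\to\infty}\mathbb E\big(\mathcal A(U,X^k)\big)=f(\mu).\tag{2.3}
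$$
As $\lambda$ and $\mu$ are arbitrary, $f$ is constant. $\square$

The proof uses very few input distributions, and so it gives more than was stated.

**Corollary 2.1.** *Let $\Lambda\subset\mathbb R$ and $f:\Lambda\to\mathbb R^+$. If an $\mathbb R$-algorithm satisfies (2.1) for every $\pi$ that is supported on at most two points and has its mean in $\Lambda$, then $f$ is constant.*

**Proof.** For $\lambda,\mu\in\Lambda$, only such distributions occur in the proof of (2.3). $\square$

Taking $\Lambda=(\eta,\infty)$ with $\eta\ge0$ and $f(\lambda)=\lambda$ recovers Lemma 2.1 of Jacob and Thiery (2015).

The degenerate input $\bar\lambda$ is only a convenience. One may add the same i.i.d. centered noise, independent of $U$ and $(V_n)$, to $\bar\lambda$ and to every $X^k$ without altering the argument. The proof also applies word for word to $\lambda,\mu\in\mathbb R^d$.

## 3. Existence under support constraints

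### 3.1. Necessary conditions

When $\mathcal X\ne\mathbb R$, the argument applies as long as the outliers stay in $\mathcal X$. The monotonicity assertions below are Lemma 3.1 of Jacob and Thiery (2015).

**Lemma 3.1.** *If $f:\mathcal X\to\mathbb R^+$ admits an $f$-factory, then $f$ is lower semicontinuous. Moreover, $f$ is nondecreasing if $\mathcal X=[a,\infty)$, and nonincreasing if $\mathcal X=(-\infty,b]$.*

**Proof.** The variables (2.2) lie in $[a,\infty)$ when $a\le\lambda\le\mu$, and in $(-\infty,b]$ when $\mu\le\lambda\le b$. In each case (2.3) gives the stated monotonicity.

Next let $\mu_k\to\lambda$ in $\mathcal X$, with $0<|\mu_k-\lambda|<1$. Put $\varepsilon_k=|\mu_k-\lambda|^{1/2}$ and replace (2.2) by
$$
X^k_n=\lambda+(\mu_k-\lambda)\,\varepsilon_k^{-1}\,1_{\{V_n<\varepsilon_k\}}.
$$
These variables have mean $\mu_k$. The outlier is at distance $\varepsilon_k$ from $\lambda$, on the same side as $\mu_k$, so it lies in $\mathcal X$ for large $k$. Since $\varepsilon_k\to0$, each $X^k_n$ again equals $\lambda$ for large $k$. Fatou's lemma now gives $f(\lambda)\le\liminf_k f(\mu_k)$. $\square$

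### 3.2. Sufficiency for positive functions

For strictly positive functions there is no other obstruction. The construction uses two known devices. One is approximation from below by Bernstein polynomials, as in the literature on Bernoulli factories [Keane and O'Brien (1994), Nacu and Peres (2005); see Paes Leme and Schneider (2022) for several parameters]. The other is the randomization of a nonnegative series, as in Jacob and Thiery (2015, Section 3.1). Koskela et al. (2025, Corollary 1) combine the two for Bernoulli inputs.

**Theorem 3.1.** *Let $f:\mathcal X\to(0,\infty)$.*

- *If $\mathcal X=[a,b]$ with $a<b$, an $f$-factory exists if and only if $f$ is lower semicontinuous.*
- *If $\mathcal X=[a,\infty)$, an $f$-factory exists if and only if $f$ is lower semicontinuous and nondecreasing.*

The case $\mathcal X=(-\infty,b]$ follows by reflection.

**Proof.** Necessity is Lemma 3.1. For sufficiency, an affine change of variable reduces the problem to $\mathcal X=[0,1]$ or $\mathcal X=[0,\infty)$.

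*Reduction to a compact space.* For $j\ge1$ let $h_j(x)=\min\{1,\max(0,x-j+1)\}$, so that $\sum_jh_j(x)=x$ for $x\ge0$. Associate with $\pi$ the point $p(\pi)=(\int h_j\,d\pi)_{j\ge1}$ of the compact metrizable space $H=[0,1]^{\mathbb N}$. For $p\in H$, set
$$
F(p)=\begin{cases}f(p_1),&\mathcal X=[0,1],\\ \sup_{d\ge1}f(p_1+\dots+p_d),&\mathcal X=[0,\infty).\end{cases}
$$
Then $F(p(\pi))=f(m_1(\pi))$. In the second case this holds because a nondecreasing lower semicontinuous function is left continuous. In both cases $F:H\to(0,\infty]$ is lower semicontinuous, and hence bounded below by some $c>0$.

By Baire's theorem, a lower semicontinuous function from a metric space to $[c,\infty]$ is the pointwise limit of a nondecreasing sequence of continuous functions with values in $[c,\infty)$. Multiplying the $k$th of these by $1-2^{-k}$, we obtain continuous functions $0<F_1<F_2<\cdots$ that converge pointwise to $F$.

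*Expansion in a nonnegative series.* Call a *monomial* any nonnegative constant times a finite product of factors $p_j$ or $1-p_j$, with repetitions allowed. Every continuous $G:H\to\mathbb R^+$ is a uniform limit of finite sums of monomials. Indeed, by uniform continuity, $G(p_1,\dots,p_d,0,0,\dots)$ is uniformly close to $G$ for large $d$. The Bernstein polynomials of this function on $[0,1]^d$ are sums of monomials and converge to it uniformly.

Put $S_0=0$. Given a continuous $S_{k-1}<F_k$, approximate the positive function $(F_k+F_{k+1})/2-S_{k-1}$ by a finite sum of monomials, with uniform error less than $\min_H(F_{k+1}-F_k)/2$. Adding this sum to $S_{k-1}$ defines $S_k$, and $F_k<S_k<F_{k+1}$. Thus $S_k\to F$, so that $F=\sum_{i\ge1}M_i$ for some monomials $M_i$.

*The algorithm.* In the $\ell$th factor of $M_i$, replace the variable $p_j$ by $h_j(X_\ell)$. The result $\widehat M_i$ is nonnegative and uses finitely many inputs. By independence, its expectation is $M_i(p(\pi))$. Use $U$ to draw an index $I$ with $\mathbb P(I=i)=2^{-i}$, and return $2^I\widehat M_I$. By Tonelli's theorem, the expected output is $\sum_iM_i(p(\pi))=f(m_1(\pi))$. $\square$

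Jacob and Thiery (2015, Section 3.1) conjectured that on $[a,\infty)$ only power series in $x-a$ with nonnegative coefficients admit factories. By Theorem 3.1, the function $1+\min(x,1)$ on $[0,\infty)$ is a counterexample. Likewise $1+1_{\{x>0\}}$ admits a factory on $[0,1]$, so continuity is not necessary, contrary to a remark in their Section 3.2. Their Theorem 3.1 assumes continuity and is unaffected.

## 4. Discussion

The nonexistence theorem rests on two properties of an algorithm: it ignores the terms that it has not read, and its output is nonnegative. The first makes the coupled outputs converge, and the second allows Fatou's lemma to be applied. Independence serves only to make the sequences (2.2) admissible inputs.

Those sequences have variance $(k-1)(\mu-\lambda)^2$, so the argument does not exclude algorithms that exploit a known bound on the variance of their inputs. Theorem 3.1 is purely an existence statement. It controls neither variance nor running time, and it leaves aside functions with zeros, for which a further polynomial lower bound is needed on $[a,b]$ [Jacob and Thiery (2015, Theorem 3.1)].
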